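# Evolving Influence Maximization under Preferential Attachment in Time Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolving influence maximization (EIM) asks for $K$ seeds among today's users that maximize the expected spread after $T$ more users have joined. Existing methods either simulate the future, at a cost that grows with $T$, or optimize a one-hop proxy that carries no guarantee for the true spread. We approximate the true objective at a cost independent of the horizon. The present network is an arbitrary independent cascade instance of size $M$. It grows by a fixed affine preferential attachment rule with at least two ties per newcomer, $T$ is known, and new ties transmit with a known probability $p$ in each direction. Our algorithm returns a $(1-1/e-\varepsilon)$-approximation in an expected $M\cdot(\log M/(\varepsilon p))^{O(1)}$ real-number operations, for every $K$ and $T$. It rests on a dichotomy. Either everything after a short prefix of the future can be replaced by two numbers, given by a Riccati equation, with small relative error for every seed set; or every single seed is nearly optimal. The dichotomy also holds when the cascade is critical.

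## I. Introduction

Influence maximization (IM) selects $K$ users whose adoption of a product triggers the largest expected cascade [2]. A campaign takes time, and the network grows while it runs. Wu et al. [1] therefore formulated EIM: seeds are chosen in the present network, the network grows by preferential attachment (PA), and the spread is measured in the grown network.

Their algorithm Evo-IMM aims to solve this problem at the cost of static IM. It weights each present user by the expected number of new neighbors that the user would influence. Its guarantee concerns this weighted proxy, which ignores that newcomers influence one another and carry the cascade back to present users.

**We ask whether the true EIM objective can be optimized at nearly the cost of static IM, however large the future network is.** There are three obstacles.

1. The future network, and even one cascade in it, can be arbitrarily larger than the input.
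2. The present network is arbitrary, so the combined cascade can be critical. Small local errors may then change the spread by large factors.
3. After enough growth the newcomers can percolate on their own, and first-moment calculations diverge.

Our algorithm, **Evo-Fold**, has three components.

1. *Folding* (Section IV). We keep a short prefix of the future and replace the rest by a node bonus $\alpha$ and a density $b$ of random shortcuts. As long as $b$ is moderate, this preserves the spread of every seed set within a factor $e^{\pm\varepsilon}$.
2. *Saturation* (Section V). If $b$ is large at the end of the prefix, any one present user reaches nearly as many users as all present users together.
3. *Lazy sampling* (Section VI). The folded graph is random, and we generate only the part that each reverse search visits.

Theorem 3 combines them. For a fixed attachment rule, known $T$, and a common two-way probability $p$ on new ties, Evo-Fold attains the ratio $1-1/e-\varepsilon$. Its running time is nearly linear in the present network, polynomial in $1/\varepsilon$ and $1/p$, and independent of $T$ and $K$. The ratio cannot be improved for all horizons unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since $T=0$ contains maximum coverage [3].

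The result is theoretical. The exponent of $\log M/(\varepsilon p)$ is large, and we do not treat the learning problems of [1].

## II. Related Works

### A. Static Influence Maximization

Kempe et al. [2] proved that the independent cascade (IC) spread is submodular. Reverse-reachable (RR) sampling gives time $\tilde O(KM/\varepsilon^2)$ [4], [5]. Seddighin [6] and Zhang [7] recently removed the factor $K$. We borrow Zhang's device, which builds on [8], of reserving a few random seeds at which reverse searches stop.

### B. Dynamic Influence Maximization

Peng [10] maintains good seeds for the network seen so far. Li et al. [9] choose seeds for a future network by simulating Forest Fire growth, and Yanchenko et al. [11] use link prediction. Wu et al. [1] use the proxy described above. We know of no earlier guarantee for the true objective at a cost independent of $T$. On-demand generation of PA graphs appears in [20].

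### C. Percolation on Growing Networks

Quadratic equations for the susceptibility of a growing graph go back to Callaway et al. [12]. Percolation thresholds for uniform and preferential attachment are known [13], [14]. Banerjee et al. [15] determine subcritical cluster growth for uniform attachment and announce an extension to PA. Jorritsma et al. [16] study critical windows in related models.

These results are asymptotic in the number of arrivals. We need a relative error bound that is uniform over the initial network, after only polylogarithmic growth. Our proof is a Lindeberg-type replacement argument. It uses the tree-graph method [17], an exploration bound on pivotal edges in the spirit of [19], and a two-cluster argument in the spirit of [18].

## III. Evolving Influence Maximization

### A. Problem Formulation

Fix an integer $m\ge2$ and constants $a\ge0$, $c>0$, $w_*>0$ with $ma+c=1$. All implicit constants, including exponents, depend only on these four numbers.

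The present network is a directed graph $G=(V,E)$ with arbitrary IC probabilities and attachment weights $w_v\ge w_*$. Put $n=\sum_v w_v$ and $M=|E|+n+3$. Then $|V|=O(n)$.

**Definition 1 (Growth).** Each of $T$ newcomers chooses $m$ existing users independently, with probabilities proportional to their current weights. Each choice creates a tie and raises the chosen user's weight by $a$. The newcomer receives weight $c$. Each new tie transmits with probability $p\in(0,1]$ in each direction, independently.

**Definition 2 (EIM).** Let $I(S)$ be the expected number of users reached from $S\subseteq V$ in the final network, averaged over the growth and the cascade. The goal is to approach $\mathrm{OPT}=\max_{|S|\le K}I(S)$.

**Remark.** The Barabási–Albert (BA) rule has $a=1/(2m)$, $c=1/2$ and $w_v=\deg(v)/(2m)$, with no isolated users. Attachment proportional to $\deg+\delta$ has $a=1/(2m+\delta)$, and uniform attachment has $a=0$. We use the standard variant with independent choices, whereas [1] updates degrees between the $m$ choices. Independent random tie probabilities with mean $p$ give the same $I(S)$.

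Each arrival adds total weight $1$. We therefore index time by total weight. The *time stamps* are $t=n,n+1,\dots,N$, where $N=n+T$.

### B. Overview: The Two Numbers

Define

$$Q(b)=c^2b^2+m(2ab+a^2b^2)+2mpcb(1+ab)+m(m-1)p^2(1+ab)^2,$$

$$U(b)=cb+mp(1+ab).$$

Write $Q(b)=q_0+q_1b+q_2b^2$. Then $q_0\ge2p^2$ and $0<q_2\le1$. Let $b(\sigma)$ and $\alpha(\sigma)$ solve

$$b'=Q(b)-b,\qquad \alpha'=\tfrac12Q'(b)\,\alpha+U(b),\qquad b(0)=\alpha(0)=0. \tag{1}$$

Set $b_t=b(\ln(N/t))$, $\alpha_t=\alpha(\ln(N/t))$ and $\beta_t=b_t/t$. Put $b_t=\infty$ if the solution has blown up. The number $b_t$ measures how strongly the arrivals after time $t$ connect earlier users. The number $\alpha_t$ measures how many of those arrivals a unit of weight influences.

Both have closed forms. Up to the first zero of $y_0$ we have $b=y_1/y_0$ and $\alpha=y_2/y_0$, where $y(0)=(1,0,0)$ and

$$y_0'=-\tfrac{q_1}2y_0-q_2y_1,\quad y_1'=q_0y_0+(\tfrac{q_1}2-1)y_1,\quad y_2'=mp\,y_0+(c+mpa)y_1 .$$

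We count real arithmetic, elementary functions and uniform random draws as unit operations.

**Example.** For BA growth with $m=2$, we have $Q(b)-b\asymp(p+b)^2$. The solution thus stays finite until $N/t=e^{\Theta(1/p)}$. For uniform attachment with $m=2$, it stays finite forever exactly when $p\le(2-\sqrt2)/4$, the known percolation threshold [13].

## IV. Folding the Future

### A. The Folded Graph

We first rewrite the growth using fixed weights. Each present user is a node of weight $w_v$. The step from $s$ to $s+1$ adds *star $s$*, which has a center of weight $c$ (the new user) and $m$ *ends* of weight $a$. The nodes existing at time $t$ occupy consecutive subintervals of $[0,t]$ whose lengths are their weights.

Each *spoke* from the center to an end is present with probability $p$. Each end of star $s$ has a *link* to the node at an independent uniform point of $[0,s]$. Spokes and links are undirected, and each arc of $G$ is present with its IC probability.

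Following links from an end leads to a user, and the end represents that user's weight increment. This reproduces Definition 1. Undirected spokes suffice because a cascade tests each tie in at most one direction.

**Definition 3 (Folded graph).** The graph $H_t$ consists of this graph at time $t$ and a Poisson$(b_tt/2)$ number of undirected *shortcuts* with independent uniform endpoints in $[0,t]$. A node $x$ has value
$$\mathrm{val}_t(x)=\mathbf 1[x\text{ is a user}]+\alpha_tw_x .$$
Let $I_t(S)$ be the expected total value reachable from $S$ in $H_t$.

Distinct nodes $x,y$ are joined by Poisson$(\beta_tw_xw_y)$ shortcuts. Also, $I_N=I$.

To interpret $Q$ and $U$, put $\lambda_z=bw_z+\mathbf 1[z\text{ is an end}]$ for each node $z$ of a star. Let $\rho_{zz'}\in\{1,p,p^2\}$ be the probability that spokes connect $z$ to $z'$. Then

$$Q(b)=\sum_{z,z'}\lambda_z\rho_{zz'}\lambda_{z'}-m,\quad \tfrac12Q'(b)=\sum_{z,z'}\lambda_z\rho_{zz'}w_{z'},\quad U(b)=\sum_z\lambda_z\rho_{z,\mathrm{center}}. \tag{2}$$

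### B. Accuracy of Folding

**Theorem 1 (Folding).** *There is a constant $C_1$ with the following property. Let $0<\varepsilon<1/2$, let $t_0\le t$ be time stamps, and let $\Lambda\ge\max\{2,1/p,\ln t_0,b_{t_0}\}$ be finite. If $t_0\ge\Lambda^{C_1}$ and $t\ge t_0(\Lambda/\varepsilon)^{C_1}$, then*
$$e^{-\varepsilon}I(S)\le I_t(S)\le e^{\varepsilon}I(S)\qquad\text{for every }S\subseteq V.$$

Fix such $t_0$ and $\Lambda$, and let $t\ge t_0$ be any time stamp. In this section and Appendices A–D:

- $\lesssim$ hides a factor $(\Lambda\ln t)^{O(1)}$;
- "w.h.p." means with probability $1-O(t^{-100})$;
- $\zeta=(t/t_0)^{1/100}$, and $\mu(x)=w_x/t$ is the *mass* of $x$.

The nodes in $[0,t_0]$ form the *core*, and later nodes are *young*. A *young cluster* is a component of the subgraph on the young nodes. Its *ports* are its links and shortcuts to points of $[0,t_0]$.

Section V needs a slightly more general core. It may be any finite family of nodes occupying a part of $[0,t_0]$ of length $\omega\ge1$. It may carry any digraph independent of the shortcuts and later stars. Edges to unoccupied points lead nowhere, and seeds lie in the core. Lemmas 1–4 and Step 1 below hold in this generality. In Theorem 1, $\omega=t_0$.

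**Lemma 1.** *In $H_t$, w.h.p.:*

1. *every connected set of young nodes whose oldest node is in star $s$ has $\lesssim\zeta\sqrt{t/s}$ nodes;*
2. *every young cluster has $\lesssim1$ ports;*
3. *$\lesssim\omega$ ports land on the core.*

The proof is in Appendix A. Consequently there is a deterministic $\bar\mu\in[1/t,1]$ with

$$\bar\mu\lesssim\zeta\omega/\sqrt{tt_0} \tag{3}$$

such that w.h.p. every component has mass at most $\bar\mu$, even if all core nodes are joined together.

For $t<N$, let $H^-\subseteq H_t$ be obtained by lowering the shortcut intensity from $\beta_t$ to $\beta_{t+1}$. Put $J=\beta_{t+1}t^2\le\Lambda t$, so that the intensity between $x$ and $y$ is $J\mu(x)\mu(y)$. From $b'\ge q_0-b$ and $\alpha'\ge p$ we get

$$1+J\ge p^2t(N-t)/N,\qquad \alpha_t\ge p(N-t)/N. \tag{4}$$

Fix a node $v$. In $H^-$, let $A$ be the set reachable from $S$, and let $B$ be the set of nodes that reach $v$. Put $X=\mu(A)$ and $Y=\mu(B)$. Let $Z$ be the sum of $\mu(i)\mu(j)$ over $i,j\notin A\cup B$ with $j$ reachable from $i$. W.h.p. $X,Y,Z\le\bar\mu$.

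**Lemma 2.** *Add shortcuts of intensity $J\mu(x)\mu(y)$ to any fixed digraph of total mass at most $1$. For every $\xi>0$,*
$$J\,\mathbb E[XY;\,v\notin A,\,Y\le\xi]\lesssim(1+\sqrt{J\xi})\Pr[v\in A]+t^{-20}.$$
*The same holds with $X\le\xi$ in place of $Y\le\xi$.*

**Lemma 3.** *In $H^-$, w.h.p. either $v\in A$ or $JXY(X+Y)\lesssim\zeta^4\bar\mu$.*

Let $P_t(v)$ be the probability that $S$ reaches $v$ in $H_t$. Lemmas 2 and 3 yield the following estimate, which assumes nothing about how close the core is to criticality.

**Lemma 4.** *We have*
$$\mathbb E[XY(X+Y+Z+1/t);\,v\notin A]\lesssim\frac{\zeta^2\sqrt{\bar\mu}}{1+J}\,P_t(v)+t^{-10}.$$

These three lemmas are proved in Appendices B–D.

*Proof of Theorem 1.* We compare $H_t$ with $H_{t+1}$ in three steps. By (1),

$$\begin{aligned}t\beta_{t+1}&=b_t+O(\Lambda^2/t),\\ t^2(\beta_t-\beta_{t+1})&=Q(b_t)+O(\Lambda^3/t),\\ t(\alpha_t-\alpha_{t+1})&=\tfrac12Q'(b_t)\alpha_t+U(b_t)+O(\Lambda^2(1+\alpha_t)/t).\end{aligned}\tag{5}$$

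**1. Nodes common to both graphs.** Both graphs arise from $H^-$ by choosing a random number $k$ of independent uniform points in $[0,t]$, grouping them into blocks, and connecting each block.

- For $H_t$, the blocks are the additional shortcuts.
- For $H_{t+1}$, the points are the far endpoints of the links and shortcuts leaving star $t$. The blocks correspond to the components of that star.

In both cases the block structure is independent of $H^-$ and of the positions, and $\mathbb Ek^4\lesssim1$. Let $\pi$ count ordered pairs of distinct points in a common block. A shortcut inside star $t$ has probability $O(\Lambda/t)$. So (2) and (5) give $\mathbb E\pi=Q(b_t)+O(\Lambda^3/t)$ in both cases.

Condition on the block structure and on $H^-$ with $v\notin A$. Then $A\cap B=\emptyset$. By the Bonferroni inequalities, some block meets both $A$ and $B$ with probability $\pi XY+O(k^4XY(X+Y))$.

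Suppose $v$ becomes reachable without such a block, and take a route using the fewest blocks. It supplies four distinct points: one in $A$, one in $B$, and two outside $A\cup B$ of which the first reaches the second in $H^-$. This has probability at most $k^4XYZ$.

The leading terms cancel when we subtract. Lemma 4 and (4) give

$$|P_{t+1}(v)-P_t(v)|\lesssim e_tP_t(v)+t^{-10},\qquad e_t:=\zeta^2\sqrt{\bar\mu}\Big(\frac1t+\frac1{N-t}\Big). \tag{6}$$

**2. The new star.** Suppose a node of star $t$ has $k'$ points in its block. One of them lies in $A$ with probability $k'X+O(k^2X^2)$. Any other way of reaching the node needs one point in $A$ and two further points, one reaching the other. W.h.p. this has conditional probability at most $k^3X\bar\mu$.

By (2) and (5), the expected value reached in the star is therefore

$$\big(\tfrac12Q'(b_t)\alpha_t+U(b_t)\big)\,\mathbb EX, \tag{7}$$

up to an error $\lesssim(1+\alpha_t)(\bar\mu\,\mathbb EX+t^{-10})$.

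In $H_t$, the larger node bonus contributes $t(\alpha_t-\alpha_{t+1})\sum_v\mu(v)P_t(v)$. The additional shortcuts touch $A$ with probability at most $kX$, and w.h.p. they add mass at most $k\bar\mu$. By (5), this contribution also equals (7) up to the same error.

Since $\alpha_tt\,\mathbb EX\le I_t(S)$, inequality (4) gives $(1+\alpha_t)\bar\mu\,\mathbb EX\lesssim e_tI_t(S)$.

**3. Summation.** Assume $S\ne\emptyset$. Then $I_t(S)=\Omega(1+\alpha_t)$, while the total value of all nodes is $O((1+\alpha_t)t)$. All additive errors are therefore $\lesssim e_tI_t(S)$. Multiply (6) by $\mathrm{val}_{t+1}(v)$, sum over $v$, and use Step 2. This gives

$$|I_{t+1}(S)-I_t(S)|\lesssim e_tI_t(S).$$

By (3), $\zeta^2\sqrt{\bar\mu}\lesssim\sqrt{\omega/t_0}\,(t_0/t)^{0.225}$. Since $\ln s\le\Lambda+\ln(s/t_0)$,

$$\sum_{t\le s<N}(\Lambda\ln s)^{O(1)}e_s\le\Lambda^{O(1)}\sqrt{\omega/t_0}\;(t_0/t)^{1/5}. \tag{8}$$

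For large $C_1$ the right side is at most $\varepsilon/2$. The theorem follows from $I_N=I$. ∎

## V. Saturation

We now treat the case in which $b$ is too large for Theorem 1. Put $L_t=\ln(t+3)/(\varepsilon p)$.

**Theorem 2 (Saturation).** *The following holds for every sufficiently large constant $C_2$ and all $0<\varepsilon<1/2$. If $b_t\ge L_t^3$ at some time stamp $t\ge nL_t^{C_2}$, then*
$$I(\{u\})\ge(1-\varepsilon)I(V)\qquad\text{for every }u\in V.$$

*Proof.* Let $\tau$ be the last time stamp with $b_\tau\ge L_\tau^3$. Put $L=L_\tau$ and $\Lambda=2L^3$. The hypothesis forces $t\ge e^{C_2}$, and $t/L_t^{C_2}$ increases in that range, so $\tau\ge nL^{C_2}$. Since $b_{\tau+1}<L_{\tau+1}^3$, equation (1) gives $b_\tau\le\Lambda$. The implicit constants below do not depend on $C_2$.

Apply Theorem 1 with $t_0=\tau$. There is a time stamp $t_1\in[\tau,\tau\Lambda^{O(1)}]$, possibly $N$, for which $I_{t_1}$ is within a factor $e^{\pm\varepsilon/4}$ of $I$. We work in $H_{t_1}$ with the arcs of $G$ deleted. This leaves the spread of $V$ unchanged and cannot increase that of $u$.

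Regard a shortcut inside $[0,\tau]$ as a cluster with two ports. Given the clusters and their port counts $k_i$, the port positions are independent and uniform in $[0,\tau]$. The proof has four steps.

**1. Many pairs of ports share a cluster.** Temporarily replace the core by two isolated nodes, each of weight $\sqrt{L\tau/b_\tau}$. This does not change the law of the $k_i$.

In $H_\tau$ the two nodes are joined with probability $1-e^{-L}\ge1-1/\tau$. By (6) and (8), they are joined in $H_{t_1}$ with probability at least $1-\Lambda^{O(1)}\tau^{-1/4}$. Given the $k_i$, the probability of joining them is at most $\frac{L}{b_\tau\tau}\sum_ik_i(k_i-1)$. Hence

$$\sum_ik_i(k_i-1)\ge L^2\tau/2$$

except with probability $\Lambda^{O(1)}\tau^{-1/4}$.

By Lemma 1, w.h.p. all $k_i\le\Lambda^{O(1)}$. So for some power of two $k\in[2,\Lambda^{O(1)}]$, there are $\Omega(L^2\tau/(k^2\ln L))$ clusters with at least $k$ ports. Since $L\ge\ln\tau$ is large, we can form $\lceil\log_2\tau\rceil+1$ disjoint groups of $\lceil128\tau/(ck)^2\rceil$ such clusters. Mark $k$ ports in each of these clusters, and return to the actual core.

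**2. The component of $u$ gets started.** Let $W_s$ be its weight at time $s\le\tau$, using only spokes and links.

If $a>0$, it gains weight at least $a$ in the next step with probability at least $W_s/s$. If $a=0$, it gains weight at least $1$ with probability at least $pW_s/s$. In the latter case $p>1/(4m)$. Otherwise $Q(b)\le(b+1/4)^2$, and $b$ would never exceed $1/4$.

In both cases there is a constant $\gamma\in(0,1/4]$ with

$$\mathbb E[1/W_{s+1}\mid W_s]\le(1-\gamma/s)/W_s.$$

By Markov's inequality, $W_\tau\ge k\Lambda^2$ except with probability $\Lambda^{O(1)}(n/\tau)^\gamma$.

**3. It grows by doubling.** Let $D$ be a set of core nodes known to be connected to $u$, of weight $W\in[k\Lambda^2,c\tau/(8k)]$. Take an unused group.

Each of its clusters has one of its first $k/2$ marked ports in $D$ with probability at least $kW/(4\tau)$. By the Chernoff bound, w.h.p. at least $16W/(c^2k)$ clusters do. Their other marked ports give at least $8W/c^2$ fresh uniform points.

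Until the weight of $D$ doubles, each such point adds a new center, of weight $c$, with probability at least $c/4$. So w.h.p. the weight doubles. Using all groups but one, we reach $W>c\tau/(8k)$.

**4. All other components are small.** In the last group, w.h.p. at least $\tau\Lambda^{-O(1)}$ clusters have their second marked port in $D$. Reveal everything except the first marked ports of those clusters. These remaining ports are independent uniform points attached to $u$.

W.h.p. they hit every component whose core weight exceeds a suitable $\Lambda^{O(1)}$. They also hit $\tau\Lambda^{-O(1)}$ distinct centers in expectation. The preceding steps succeed with probability at least $1/2$, so

$$I_{t_1}(\{u\})\ge(1+\alpha_{t_1})\,\tau\Lambda^{-O(1)}.$$

W.h.p. each core node $x$ receives at most $\Lambda^{O(1)}w_x$ ports, by the Chernoff bound. By Lemma 1, each young cluster has at most $\Lambda^{O(1)}$ nodes. Every component other than that of $u$ thus has value at most $(1+\alpha_{t_1})\Lambda^{O(1)}$. At most $|V|=O(n)$ of them meet $V$.

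On the failure events we bound the loss by the total value $O((1+\alpha_{t_1})t_1)$. Altogether,

$$I_{t_1}(V)-I_{t_1}(\{u\})\le\Lambda^{O(1)}(n/\tau)^\gamma\,I_{t_1}(\{u\}).$$

For large $C_2$ the coefficient is at most $\varepsilon/2$, which proves the theorem. ∎

## VI. Evolving Seed Selection

From now on, $\tilde O$ hides a factor $(\ln M/(\varepsilon p))^{O(1)}$.

To draw an *RR set* of $H_t$, choose a root with probability proportional to its value. Then collect the present users that reach it in a fresh copy of $H_t$. A seed set $S$ meets the RR set with probability

$$f(S)=I_t(S)\Big/\sum_x\mathrm{val}_t(x).$$

Let $f^*=\max_{|S|\le K}f(S)$. Seeds reach themselves, so $f^*=\Omega(K/t)$. For $v\in V$, put $\mathrm{cost}(v)=1+w_v+\mathrm{indeg}(v)$.

**Algorithm 1 (Evo-Fold).**

1. Let $t_0$ be the first $t\in\{n,n+1,\dots\}$ with $t\ge nL_t^{C_2}$. Put $\Lambda=L_{t_0}^3$.
2. If $t_0<N$ and $b_{t_0}\ge\Lambda$, return any $K$ users.
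3. Let $t$ be the first time stamp that is at least $t_0(\Lambda/\varepsilon)^{C_1}$, or $N$ if there is none. Compute $b_t$ and $\alpha_t$.
4. Put $\nu=\varepsilon K/(2\sum_v\mathrm{cost}(v))$. Include each $v\in V$ in $S_0$ independently with probability $\min\{1,\nu\,\mathrm{cost}(v)\}$. Redraw until $|S_0|\le\varepsilon K$.
5. For $g=1,\frac12,\frac14,\dots$:
   - Draw $\lceil C_3K\ln(M+t)/(\varepsilon^2g)\rceil$ fresh RR sets, where $C_3$ is a large constant. Stop a search when it finds a member of $S_0$, and count that set as covered.
   - Extend $S_0$ to $K$ seeds by greedy maximum coverage.
   - If the covered fraction is at least $g$, return these seeds.

**Lemma 5.** *Suppose $t=\tilde O(n)$ and $b_t=\tilde O(1)$. After $\tilde O(M)$ preprocessing, a stopped RR search takes expected time $\tilde O(1+Mf^*/K)$, averaged also over $S_0$.*

The proof is in Appendix E.

## VII. Performance Analysis of Evo-Fold

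**Theorem 3.** *Consider the model of Section III, with $T\ge0$, $1\le K\le|V|$, $0<p\le1$ and $0<\varepsilon<1/2$. Run Evo-Fold with $\varepsilon$ divided by a suitable constant. With probability at least $1-1/M$, it returns $K$ seeds $S$ with*
$$I(S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
*Its expected number of operations is at most $M\cdot(\ln M/(\varepsilon p))^{O(1)}$, independently of $T$ and $K$.*

*Proof.* We may assume that $\varepsilon$ is small and prove the ratio $1-1/e-O(\varepsilon)$. There are three steps.

**1. Reduction to the folded graph.** We have $t_0=\tilde O(n)$. If line 2 returns, Theorem 2 applies. Otherwise $t=\tilde O(n)$ and $b_t\le\Lambda=\tilde O(1)$. Either $t=N$, or Theorem 1 applies, because a large $C_2$ ensures $t_0\ge\Lambda^{C_1}$. It therefore suffices to maximize $f$.

**2. Approximation.** Fix $S_0$ and a round $g$. By the Chernoff bound and a union bound, with probability at least $1-(M+t)^{-3}$ every set of at most $K$ seeds has empirical coverage within $\varepsilon\max\{g,f^*\}$ of $f$. Call such a round *accurate*.

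Stopping the searches does not change the coverage of sets containing $S_0$. Greedy makes at least $(1-\varepsilon)K$ choices, so it obtains a fraction $1-e^{-(1-\varepsilon)}$ of the empirical optimum.

If an accurate round returns, then $g\le2f^*$, and so $f(S)\ge(1-1/e-O(\varepsilon))f^*$. An accurate round with $g\le f^*/4$ does return. There are $O(\ln(M+t))$ rounds up to that point. For large $C_3$, all of them are accurate with probability at least $1-1/M$.

**3. Running time.** Sample sizes double, and each round with $g\le f^*/4$ returns with probability at least $7/8$, for every $S_0$. The expected number of samples is thus $\tilde O(K/f^*)$. Greedy coverage is nearly linear in $|V|$ and the total size of the samples. By Lemma 5, the expected time is

$$\tilde O\Big(M+\frac K{f^*}\Big(1+\frac{Mf^*}{K}\Big)\Big)=\tilde O(M+t)=\tilde O(M).\qquad∎$$

Theorem 1 also determines the long-run spread when (1) does not blow up.

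**Corollary 1.** *Fix $G$, $p$ and $S\neq\emptyset$. Suppose $Q(b)=b$ has a smallest positive root $b_*$, and put $\theta=Q'(b_*)/2$. There is $\phi\in(0,\infty)$ such that, as $T\to\infty$, $I(S)\sim\phi\,T^\theta$ if the root is simple, and $I(S)\sim\phi\sqrt T/\ln T$ if it is double.*

The proof is in Appendix F. For uniform attachment with $m=2$, the exponent agrees with [15]. Since $\theta>ma$, the true spread outgrows the one-hop proxy, of order $T^{ma+o(1)}$, by a power of $T$.

## VIII. Conclusion

Under affine PA growth with a known horizon and a common two-way probability on new ties, EIM can be approximated within $1-1/e-\varepsilon$ at a cost independent of the horizon. For fixed $\varepsilon$ and $p$, that cost is nearly linear in the present network. Reducing the exponent to a practical value remains open, as does the extension to growth with community structure or triadic closure.

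## Appendix A: Proof for Lemma 1

Put $\eta=1/100$, and let $s_x$ be the index of the star containing a young node $x$.

**Growth along the solution.** Let $F(b)=Q(b)-b$. Along the solution of (1), $b$ increases, $F(b)>0$, and $(\ln F(b))'=F'(b)$. Consider $\int F'(b)\,d\sigma$ between time stamps $s'\ge s\ge t_0$.

The part where $F'(b)\le2\eta$ contributes at most $2\eta\ln(s'/s)$. The remaining part is an interval on which $F(b)\ge\min\{q_0,\eta^2\}$. Indeed, if $F'(0)\ge0$, then $F\ge q_0$. Otherwise the solution has passed the minimum of $F$, so that minimum is positive and $F\ge(F')^2/(4q_2)\ge\eta^2$. Since $F(b)=O(\Lambda^2)$, this interval contributes $O(\ln\Lambda)$. Therefore

$$\prod_{s\le r<s'}\Big(1+\frac{Q'(b_r)}{2r}+O(\Lambda^2r^{-3/2})\Big)\le\Lambda^{O(1)}(s'/s)^{1/2+\eta}. \tag{9}$$

**Counting paths.** All paths here are simple. Distinct edges are independent, except that two links of the same end exclude each other. So the expected number of edge-disjoint tuples of paths is at most the product of the separate expectations.

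An *$s$-path* has its interior in stars $r\ge s$ and uses only shortcuts and the links and spokes of those stars. For distinct $x,y$ older than star $s$, the expected number of $s$-paths from $x$ to $y$ has the form $\bar\beta_sw_xw_y$. Clearly $\bar\beta_t=\beta_t$.

We show by downward induction that $\Delta_s:=(\bar\beta_s-\beta_s)^+\le s^{-3/2}$. An $s$-path that avoids star $s$ is an $(s+1)$-path. Otherwise, cut it at its first and last nodes $z,z'$ in that star.

The first piece has expected count $w_x\lambda_z/s$, with $\lambda$ evaluated at $b=s\bar\beta_{s+1}$. The last piece is symmetric. The middle piece has expected count at most $\rho_{zz'}+O(\bar\beta_{s+1})$. A link cannot be used twice, which accounts for the term $-m$ in (2). Hence

$$\bar\beta_s\le\bar\beta_{s+1}+s^{-2}Q(s\bar\beta_{s+1})+O(\Lambda^3s^{-3}).$$

By (5) and the induction hypothesis,

$$\Delta_s\le(1+Q'(b_s)/s)\Delta_{s+1}+O(\Lambda^3s^{-3}).$$

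Iterating and using the square of (9) gives

$$\Delta_s\le\Lambda^{O(1)}\sum_{r\ge s}r^{-3}(r/s)^{1+2\eta}\le\Lambda^{O(1)}s^{-2}\le s^{-3/2}.$$

Now let $x$ be older than star $s$, and let $s_y\ge s$. The expected number of $s$-paths from $x$ to $y$ has the form $w_xg_s(y)$. The same decomposition gives $g_{s_y}(y)=O(\Lambda/s_y)$. For $s<s_y$, it bounds $g_s(y)$ by $g_{s+1}(y)$ times the factor with $r=s$ in (9). Thus

$$g_s(y)\le\Lambda^{O(1)}s_y^{-1}(s_y/s)^{1/2+\eta}.$$

Fix $r\ge t_0$, restrict to stars $s\ge r$, and put $\varphi_x=(r/s_x)^{1/2-\eta}$. Let $\Gamma(x,y)$ be the expected number of paths from $x$ to $y$, including the empty path. Classify paths by their oldest star $s$. The contribution is:

- $O(g_{s+1}(x)g_{s+1}(y))$ if $s<\min\{s_x,s_y\}$;
- $O(g_{s+1}(y))$ if $s=s_x<s_y$, and symmetrically;
- $O(1)$ if $s=s_x=s_y$.

Summing over $s$ gives

$$\Gamma(x,y)\le O(1)\,\mathbf 1[s_x=s_y]+\Lambda^{O(1)}\varphi_x\varphi_y/r.$$

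Since $\sum_y\varphi_y^3=O(r)$ and $\sum_y\varphi_y=O(r(t/r)^{1/2+\eta})$, we obtain

$$\sum_y\Gamma(x,y)\varphi_y^2\le\Lambda^{O(1)}\varphi_x,\qquad \sum_y\Gamma(x,y)\le\Lambda^{O(1)}(t/r)^{1/2+\eta}\varphi_x. \tag{10}$$

**Tails.** If $x$ is connected to $y_1,\dots,y_k$, these nodes are joined by $2k-1$ edge-disjoint, possibly empty paths arranged as a binary tree. There are at most $2^kk!$ shapes [17].

Sum over the positions from the leaves inward. Use the second bound of (10) at leaves and the first at branch points. The $k$-th moment of the size of the cluster of $x$ is then at most

$$k!\big(\Lambda^{O(1)}(t/r)^{1/2+\eta}\big)^k.$$

This gives an exponential tail. Taking $r=s_x$ and a union bound over $x$ proves item 1.

For item 2 take $r=t_0$. The expected number of ports at $y$ is at most $t_0/s_y+\beta_tt_0\le2\Lambda\varphi_y^2$. The first bound of (10) now applies at the leaves too. The $k$-th factorial moment of the number of ports is at most $k!\Lambda^{O(k)}$, which again gives an exponential tail.

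Item 3 follows from the Chernoff bound, since the mean is $O(\omega(\Lambda+\ln t))$. ∎

## Appendix B: Proof for Lemma 2

Suppose we adaptively reveal fresh Poisson variables whose total mean is $\lambda\le J$. They can be read from consecutive stretches of one unit-rate Poisson process. A union bound over integer times shows that w.h.p.

$$|\text{revealed count}-\lambda|\lesssim1+\sqrt\lambda. \tag{11}$$

Explore backward from $v$. Scanning a node reveals its shortcuts to all unscanned nodes. Stop before the scanned mass would exceed $\xi$. Let $W$ be the revealed count minus its total mean. That mean is at most $J\xi$.

A Poisson variable $\Pi$ of mean $\lambda$ satisfies
$$\mathbb E[(\Pi-\lambda)h(\Pi)]=\lambda\,\mathbb E[h(\Pi+1)-h(\Pi)].$$
Apply this at each step. It shows that $\mathbb E[W;\,v\in A]$ is the expected sum of $J\mu(i)\mu(j)$ over the examined pairs for which one more shortcut $ij$ would newly connect $S$ to $v$.

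On the event $\{v\notin A,\,Y\le\xi\}$, every pair in $B\times A$ is examined and has this property. Hence

$$J\,\mathbb E[XY;\,v\notin A,\,Y\le\xi]\le\mathbb E[W;\,v\in A].$$

Now use (11). On its exceptional event use Cauchy–Schwarz and $\mathbb EW^2\le J$. Exploring forward from $S$ proves the other version. ∎

## Appendix C: Proof for Lemma 3

Condition on everything except the shortcuts. Let $R$ consist of the core and the nodes joined to it by spokes and links. W.h.p. $\mu(R)\le\bar\mu$. Put $X'=\mu(A\cap R)$.

**Comparing two explorations.** Explore $B$, and count the shortcuts from each scanned node to the unscanned nodes of $R$. Their total mean $\lambda$ is at most $JY\mu(R)$.

Alternatively, first reveal $A$ and all shortcuts touching it. If $v\notin A$, run the same exploration of $B$. It finds the same count, because no shortcut joins $A$ to $B$. But the total mean of the fresh variables is now $\lambda-JX'Y$.

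Applying (11) to both explorations gives $JX'Y\lesssim1+\sqrt{JY\mu(R)}$ w.h.p. on $\{v\notin A\}$. Since $X'\le\mu(R)$, this implies

$$JX'^2Y\lesssim\bar\mu. \tag{12}$$

**Passing from $X'$ to $X$.** Condition also on the shortcuts outside $R$, and let $D_1,D_2,\dots$ be the components outside $R$. By Lemma 1, w.h.p. they have mass at most some $d\lesssim\zeta/\sqrt{tt_0}$. Each star contains the oldest node of at most $m+1$ of them, so also

$$\chi:=J\sum_j\mu(D_j)^2\lesssim Jt^{-2}\sum_{t_0\le s<t}\zeta^2t/s\lesssim\zeta^2 .$$

Explore $A$. Scanning $i\in R$ attaches each unreached $D_j$ independently with probability at most $J\mu(i)\mu(D_j)$. Since $e^x-1\le2x$ on $[0,1]$, the process

$$\exp\big[(\text{attached mass}-2\chi\cdot\text{scanned mass in }R)/d\big]$$

is a supermartingale. Hence w.h.p. $X\lesssim\zeta^2X'+d$.

Since $Jd^2\lesssim\zeta^2$ and $Y\le\bar\mu$, inequality (12) gives $JX^2Y\lesssim\zeta^4\bar\mu$. The bound on $JXY^2$ is symmetric. There the exploration may start inside some $D_j$, which adds mass at most $d$. ∎

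## Appendix D: Proof for Lemma 4

All expectations are restricted to $\{v\notin A\}$. We omit the additive errors from Lemma 2 and from exceptional events, which total $O(t^{-10})$. Note that $\Pr[v\in A]\le P_t(v)$.

If $J\le1$, use $X+Y+Z+1/t\le4\bar\mu$. The graph $H_t$ has a shortcut beyond those of $H^-$ with probability $\Omega(p^2)$. Thus $\mathbb E[XY]\lesssim P_t(v)$, which suffices. Now let $J>1$.

**The terms $X^2Y$ and $XY^2$.** On $\{Y\le1/J\}$, use $X\le\bar\mu$ and Lemma 2. On $\{\xi/2<Y\le\xi\}$ with $\xi=2^j/J$ and $j\ge1$, Lemma 3 gives $X\lesssim\zeta^2\sqrt{\bar\mu/(J\xi)}$. By Lemma 2, each of these $O(\ln t)$ ranges contributes $\lesssim\zeta^2\sqrt{\bar\mu}\,P_t(v)/J$ to $\mathbb E[X^2Y]$. The term $XY^2$ is symmetric.

**The remaining terms.** Put $\Theta=1+\sqrt{J\bar\mu}$. Lemma 2 gives

$$\mathbb E[XY]\lesssim\Theta P_t(v)/J. \tag{13}$$

This settles $XY/t$, since $\Theta/t\lesssim\sqrt{\bar\mu}$. It also settles $XYZ$ when $J\bar\mu\le1$, since $Z\le\bar\mu$.

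Suppose $J\bar\mu>1$. Condition on the spokes, links and arcs, and on the exploration of $B$, with $S\cap B=\emptyset$. The shortcuts outside $B$ are fresh, and $A$ is the set reachable in the graph with $B$ deleted. Let $Y_j$ be the mass that reaches $j$ in that graph. Then

$$Z\le\sum_{j\notin B}\mu(j)Y_j\mathbf 1[j\notin A].$$

Apply Lemma 2 to each target $j$ with $\xi=\bar\mu$, and sum with weights $\mu(j)$. This gives $\mathbb E[XZ\mid B]\lesssim(\Theta/J)\,\mathbb E[X\mid B]$. Multiplying by $Y$ and using (13),

$$\mathbb E[XYZ]\lesssim\Theta^2P_t(v)/J^2\lesssim\bar\mu\,P_t(v)/J.\qquad∎$$

## Appendix E: Proof for Lemma 5

Call a node *discovered* once it is known to reach the root. While the discovered weight is at most $n/2$, the search uses two operations.

*Opening a star.* When the first node of a star is discovered, sample its spokes and all its undetermined links, and store them. Mark as discovered the star's nodes connected to that first node, and their link targets. Complete all pending openings before scanning resumes.

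*Scanning a node $x$.* Follow its stored edges. Sample its incoming arcs in $G$ and its shortcuts to unscanned nodes. Then find, in order, the undetermined links that land on $x$.

An undetermined link of star $s$ is uniform on $[0,s]$ minus the intervals already tested against it. Those intervals have total length at most $n/2$, so the link lands on $x$ with probability at most $2w_x/n$. Keep the scanned intervals in a balanced search tree. Geometric skipping at rate $2w_x/n$, followed by thinning to the exact probability, finds the links to $x$ in expected time $\tilde O(1+w_xt/n)=\tilde O(1+w_x)$.

If the discovered weight exceeds $n/2$, generate all remaining stars and shortcuts from their conditional law. This takes time $\tilde O(t)=\tilde O(n)$, which we charge to the discovered weight.

Let $\mathcal C$ be the total cost of the present users discovered before the first member of $S_0$. The expected time is

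$$\tilde O\big(1+\mathbb E\,\mathcal C+\mathbb E[\text{number of openings}]\big).$$

At an opening, at most one link of the star is already determined. Since $m\ge2$, another is undetermined. With probability at least $p^2n/(2t)$, its end is connected to the discovered node and it lands on an undiscovered present user. The expected number of openings is therefore at most $\frac{2t}{p^2n}(1+\mathbb E\,\mathcal C)=\tilde O(1+\mathbb E\,\mathcal C)$.

We bound $\mathbb E\,\mathcal C$ as in [7]. First take $S_0$ without the size restriction. Fix the order $v_1,v_2,\dots$ in which the unstopped search discovers present users. Then

$$\mathrm{cost}(v_i)\Pr[v_1,\dots,v_i\notin S_0]\le\nu^{-1}\Pr[v_i\text{ is the first member of }S_0].$$

Summing over $i$ and using the subadditivity of $f$,

$$\mathbb E\,\mathcal C\le\nu^{-1}\mathbb Ef(S_0)\le\nu^{-1}f^*\,\mathbb E\lceil|S_0|/K\rceil\le2f^*/\nu .$$

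The event $|S_0|\le\varepsilon K$ has probability at least $1/2$, so conditioning on it costs a factor of at most $2$. Finally, $1/\nu=O(M/(\varepsilon K))$. ∎

## Appendix F: Proof for Corollary 1

Put $\Phi(\sigma)=\frac12\int_0^\sigma Q'(b)$. Then $\alpha(\sigma)=e^{\Phi(\sigma)}\int_0^\sigma U(b)e^{-\Phi}$.

If the root is simple, $b$ approaches $b_*$ exponentially fast, so $\Phi(\sigma)-\theta\sigma$ converges. If it is double, then $b_*-b=1/(q_2\sigma+1/b_*)$ and $\frac12Q'(b)=\frac12-q_2(b_*-b)$. In that case $\Phi(\sigma)-\sigma/2+\ln\sigma$ converges.

Let $\psi(T)$ be $T^\theta$ or $\sqrt T/\ln T$ accordingly. For fixed $t$, the ratio $\alpha_t/\psi(T)$ has a positive limit and $b_t\to b_*$. Hence $I_t(S)/\psi(T)$ has a positive finite limit.

Since $b\le b_*$, Theorem 1 applies with $t_0$ and $\Lambda$ independent of $T$. For every $\varepsilon$, some fixed $t$ therefore gives $|\ln I(S)-\ln I_t(S)|\le\varepsilon$ for all large $T$. It follows that $\ln(I(S)/\psi(T))$ is Cauchy as $T\to\infty$. ∎
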